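\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ep}{\epsilon}
\newcommand{\Mt}{\mathcal{M}}
\newcommand{\Xt}{\mathcal{X}}
\newcommand{\Pt}{\mathcal{P}}
\newcommand{\Usr}{\mathsf{Usr}}
\newcommand{\Intr}{\mathsf{Intr}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\TM}{\mathsf{TM}}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\new}{new}

\title{Growth of minimal high-order observers for labeled finite-state automata\\
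--- {\large Gaps and prescribed growth when the automaton is fixed and the order increases}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\bf Abstract}
In this paper, we fix a finite-state automaton and a periodic sequence of agents. We study the size $m(n)$ of the \emph{minimal order-$n$ observer}, the smallest deterministic automaton that computes the order-$n$ current-state estimate of Zhang, Han, Giua, and Seatzu. Their high-order observer bounds $m(n)$ by a tower of $n$ exponentials. We ask which functions $m$ occur.

For two alternating agents, we prove that $m$ is either bounded or at least $\lfloor n/2\rfloor$, and that $m(n+1)\le 2^{O(m(n))}$. Among nondecreasing functions $f$ for which ``$f(n)\le t$'' is decidable in polynomial time and linear space, these are the only restrictions on the order of growth. Many functions are attained exactly: there are fixed automata for which, for all large $n$, $m(n)$ equals $\lfloor n^{3/2}\rfloor$, $n!$, or a tower of $n$ twos. For a period of three or more the gap is different. An unbounded $m$ is $\Omega(\log n/\log\log n)$ outside a set of orders of density zero, and this rate is attained. As case studies, we show that the unminimized observer can be a tower when the minimal one has a single state, and that no algorithm separates linear growth from tower growth.

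\tableofcontents

\section{Introduction}

In this paper, the system is a single \emph{finite-state automaton} (FSA) $G$, watched by agents $A_1,A_2,\dots$ who repeat with a period $p$. The agents know $G$ and each other's labeling functions, but each of them sees a trace only through its own labeling function. The order-$1$ estimate is the set of states that $A_1$ considers possible. The order-$(n+1)$ estimate is the set of order-$n$ estimates that $A_{n+1}$ considers possible. Zhang, Han, Giua, and Seatzu \cite{ZHGS} compute these estimates with an \emph{order-$n$ observer}, which applies the powerset construction \cite{RS} once per agent and thus has at most $n$-fold exponential size. For a given $G$, the limit of all improvements to this construction is the \emph{minimal} order-$n$ observer. We denote its number of states by $m(n)$ and study $m$ as a function of $n$.

Consider $p=2$, with a user $\Usr$ and an intruder $\Intr$. Order $2$ describes what $\Intr$ can tell about the estimate of $\Usr$, order $3$ describes what $\Usr$ can tell about that, and so on. A designer who has built the first few observers wants to know what the later ones will cost. Since the same finite mechanism is applied again and again, one might expect a short list of possible behaviors, such as bounded, polynomial, exponential, and tower. It turns out that there is a gap between bounded and linear growth, and that above the gap every efficiently computable nondecreasing rate occurs unless it grows by more than one exponential per order.

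Two-level inference in discrete-event systems was studied in \cite{CYLG,CMLY,Z26}. These papers and \cite{ZHGS} give algorithms and upper bounds. In epistemic logic, nested estimates go back to the $k$-trees of van der Meyden \cite{vdM}. Model checking knowledge and time under perfect recall is non-elementary \cite{vdMS}, Bozzelli, Maubert, and Murano determined its exact complexity for each alternation depth \cite{BMM}, and Cohen and Lomuscio found fragments that avoid the tower \cite{CL}. So the occurrence of towers in the worst case is not new. However, worst-case bounds for a decision problem neither bound the observers of every individual automaton from below nor say which sizes occur below the worst case. To our knowledge these two questions have not been treated before. Their models are the results on exotic and prescribed growth of automaton semigroups and of groups \cite{BR,BE}.

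We use several classical ideas. Describing a computation by its errors, and measuring its rows with a previously built ruler, come from Stockmeyer \cite{St}. The period-$2$ gap combines the basic identity of polarities \cite{Bi} with the refinement argument of Morse and Hedlund \cite{MH}. The rate $\log n/\log\log n$ reflects the fact that there are $\mu^{\Theta(\mu)}$ deterministic automata with $\mu$ states over a fixed alphabet of at least two letters \cite{DKS}. The main difficulty here is the upper bound on $m$. An observer must handle all observations, including those that encode no computation, and with two agents every inference step is followed by its converse. Both effects can create many unwanted estimates.

The results are developed in three steps.

The first step (Section~\ref{sec:min}) defines minimal high-order observers and reduces the construction of examples to the construction of rational relations.

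The second step (Section~\ref{sec:two}) treats period $2$. We prove that an unbounded $m$ satisfies $m(n)\ge\lfloor n/2\rfloor$, where the slope $1/2$ is optimal (Theorem~\ref{thm:gap2} and Example~\ref{ex:mail}). Call $f$ \emph{feasible} if ``$f(n)\le t$'' is decidable in polynomial time and linear space from binary inputs. Theorem~\ref{thm:real} realizes every feasible $f$ that eventually satisfies $f(n)+2\le f(n+1)\le 2^{O(f(n))}$. The error is polylogarithmic in $f(n)$, and for large $n$ it vanishes if consecutive values of $f$ are far enough apart. Together these results determine which feasible nondecreasing functions are orders of growth (Theorem~\ref{thm:char}).

The third step (Section~\ref{sec:p}) treats an arbitrary period. An unbounded $m$ is $\Omega(\log n/\log\log n)$ for almost all $n$ (Theorem~\ref{thm:gapp}), and for every $p\ge3$ some automaton attains this rate (Theorem~\ref{thm:slow}).

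\section{Preliminaries}

{\bf Notation.}
We write $\Z_+$ for the positive integers, $\subset$ for non-strict inclusion, $\ep$ for the empty word, and $w[t]$ for the $t$-th letter of a word $w$. Logarithms are to base $2$. Let $\tow(0)=1$ and $\tow(n+1)=2^{\tow(n)}$. For a binary relation $T$ and a set $S$, let $T(S)=\{v\mid(\exists u\in S)[(u,v)\in T]\}$. The members of a partition are called \emph{cells}. Constants in $O$, $\Omega$, and $\Theta$ may depend on the automaton and the agents, but not on the order.

An FSA is $G=(Q,E,\delta,Q_0)$, with finite sets $Q$ of states and $E$ of events, a transition function $\delta:Q\times E\to2^Q$, and a nonempty set $Q_0\subset Q$ of initial states. We extend $\delta$ to sets and words as usual. The set of \emph{traces} is $L(G)=\{s\in E^*\mid\delta(Q_0,s)\ne\emptyset\}$. The FSA is \emph{deterministic} if $|Q_0|=1$ and always $|\delta(q,e)|\le1$.

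Agent $A_n$ has a \emph{labeling function} $\ell_n:E\to\Sigma_n\cup\{\ep\}$, extended to words letter by letter. It is a \emph{projection} if $\ell_n(e)\in\{e,\ep\}$ for all $e$. The set of \emph{observations} of $A_n$ is $O_n=\ell_n(L(G))$. The agents have \emph{period $p$} if $\ell_{n+p}=\ell_n$ for all $n$. Observations $\alpha\in O_n$ and $\beta\in O_{n+1}$ are \emph{compatible} if $\alpha=\ell_n(s)$ and $\beta=\ell_{n+1}(s)$ for some trace $s$.

\begin{definition}[\cite{ZHGS}]
The \emph{order-$n$ current-state estimates} are given by
\begin{align}
\Mt_1(\alpha)&=\{q\mid(\exists s\in L(G))[\ell_1(s)=\alpha\wedge q\in\delta(Q_0,s)]\},\notag\\
\Mt_{n+1}(\beta)&=\{\Mt_n(\alpha)\mid\alpha\in O_n\text{ is compatible with }\beta\}.\label{eq:M}
\end{align}
They are nonempty on observations, and we set $\Mt_n(\alpha)=\emptyset$ for $\alpha\notin O_n$.
\end{definition}

The order-$(n+1)$ observer of \cite{ZHGS} is obtained by composing $G$ with the order-$n$ observer and determinizing the result with respect to $\ell_{n+1}$. We need only the following description of it.

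\begin{fact}[\cite{ZHGS}]\label{fact:X}
The order-$n$ observer is a deterministic FSA. On $\alpha\in O_n$ it reaches the state $\Xt_n(\alpha)$, where $\Xt_1=\Mt_1$ and
\[
\Xt_{n+1}(\beta)=\{(q,\Xt_n(\ell_n(s)))\mid s\in L(G),\ \ell_{n+1}(s)=\beta,\ q\in\delta(Q_0,s)\}.
\]
Replacing every pair in $\Xt_n(\alpha)$ by its second component gives $\Mt_n(\alpha)$.
\end{fact}

We write $g(n)$ for the number of states $\Xt_n(\alpha)$ with $\alpha\in O_n$.

\begin{definition}[\cite{Be}]
Let $\Gamma_1,\dots,\Gamma_p$ be disjoint copies of an alphabet $\Gamma$. For a word $s$ over their union, let $\pi_i(s)\in\Gamma^*$ consist of the letters of $s$ that lie in $\Gamma_i$. A relation $K\subset(\Gamma^*)^p$ is \emph{rational} if $K=\{(\pi_1(s),\dots,\pi_p(s))\mid s\in\Lambda\}$ for a regular language $\Lambda$.
\end{definition}

Equivalently, $K$ is accepted by a nondeterministic finite automaton with $p$ one-way input tapes. Rational relations are closed under union and under permutation of coordinates. A binary relation is \emph{synchronous} if a finite automaton accepts it while reading both words at the same speed, the shorter one being padded at its end. Synchronous relations are rational, and they are closed under Boolean operations, inverse, and composition \cite{FS}.

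\section{Minimal high-order observers}\label{sec:min}

\subsection{The general framework}

\begin{definition}
Write $\alpha\equiv_n\alpha'$ if $\Mt_n(\alpha\gamma)=\Mt_n(\alpha'\gamma)$ for all $\gamma\in\Sigma_n^*$. The \emph{minimal order-$n$ observer} has as states the classes $[\alpha]$ of $\equiv_n$ with $\alpha\in O_n$. Its initial state is $[\ep]$, its transitions are $[\alpha]\xrightarrow{\sigma}[\alpha\sigma]$ for $\alpha\sigma\in O_n$, and the output of $[\alpha]$ is $\Mt_n(\alpha)$. Its number of states is denoted by $m(n)$.
\end{definition}

If a deterministic FSA generates $O_n$ and its state determines $\Mt_n$, then two observations that lead to the same state are $\equiv_n$-equivalent. Hence every such FSA has at least $m(n)$ states. In particular, $m(n)\le g(n)$.

Let $\Pi_n$ be the partition of $O_n$ by the value of $\Mt_n$. The number $m(n)$ depends only on $\Pi_n$, and $m(n)\ge|\Pi_n|$.

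\begin{lemma}\label{lem:step}
Consider an FSA $G$ and agents of period $p$.
\begin{enumerate}[(i)]
\item Two observations lie in the same cell of $\Pi_{n+1}$ if and only if the same cells of $\Pi_n$ contain observations compatible with them.
\item If $\Pi_n=\Pi_{n'}$ for some $n<n'$ with $n\equiv n'\pmod p$, then $m$ is eventually periodic, and hence bounded.
\item $m(n+1)\le2^{|Q|m(n)}$ for all $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) restates \eqref{eq:M}. It shows that $\Pi_n$ and $n\bmod p$ determine $\Pi_{n+1}$, which gives (ii). For (iii), define $Y(\beta)$ like $\Xt_{n+1}(\beta)$ in Fact~\ref{fact:X}, with the class $[\ell_n(s)]$ in place of $\Xt_n(\ell_n(s))$. Then $Y(\beta)$ determines $\Mt_{n+1}(\beta)$, and $Y(\beta)$ and $\sigma$ determine $Y(\beta\sigma)$. There are at most $2^{|Q|m(n)}$ such sets.
\end{proof}

\subsection{Automata built from rational relations}

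For a partition $\Pt$ of $\Gamma^*$, call $u$ and $u'$ equivalent if $uz$ and $u'z$ lie in the same cell for every $z\in\Gamma^*$. Let $\nu(\Pt)$ be the number of equivalence classes.

\begin{lemma}\label{lem:plant}
Let $p\ge2$, and let $K\subset(\Gamma^*)^p$ be a rational relation whose projection on each coordinate is $\Gamma^*$. Let $T_n$ be its projection on coordinates $n$ and $n+1$, taken modulo $p$. Let $\Pt_1$ be a finite partition of $\Gamma^*$ into regular sets. Put two words in the same cell of $\Pt_{n+1}$ if they belong to the same sets $T_n(S)$, $S\in\Pt_n$. Then there are a deterministic FSA $G$ and agents of period $p$, whose labeling functions are projections, such that
\[
m(n)=\nu(\Pt_n)+|\Pt_n|\qquad\text{for all }n\ge2.
\]
\end{lemma}

\begin{proof}
Let the regular language $\Lambda$ define $K$. Take a complete deterministic automaton over $\Gamma_1\cup\dots\cup\Gamma_p$ whose state after $s$ tells whether $s\in\Lambda$ and which cell of $\Pt_1$ contains $\pi_1(s)$. Add a new event $\$$ and, for each $S\in\Pt_1$, a new state $q_S$ without outgoing transitions. Add a $\$$-transition from the state reached by $s$ to $q_S$ whenever $s\in\Lambda$ and $\pi_1(s)\in S$. This is $G$. For $1\le i\le p$, agent $A_i$ observes the events of $\Gamma_i\cup\{\$\}$.

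Identifying $\Gamma_i$ with $\Gamma$, we have $O_n=\Gamma^*\cup\Gamma^*\$$. Any two words without $\$$ are compatible, and a word without $\$$ is never compatible with a word with $\$$. Hence $\Mt_n$ is constant on $\Gamma^*$ for $n\ge2$. Next, $u\$\in O_n$ and $v\$\in O_{n+1}$ are compatible exactly when $(u,v)\in T_n$, and $\Mt_1(u\$)=\{q_S\}$ for $u\in S$. By induction, the map $u\mapsto\Mt_n(u\$)$ induces the partition $\Pt_n$.

So for $n\ge2$ the words without $\$$ form $\nu(\Pt_n)$ classes of $\equiv_n$. The words with $\$$ have no proper extensions in $O_n$, and they form $|\Pt_n|$ further classes.
\end{proof}

\section{Period-\texorpdfstring{$2$}{2} growth problems}\label{sec:two}

\subsection{The general framework}

Throughout this section, two agents alternate. We begin with a lower bound that applies to every automaton.

\begin{theorem}\label{thm:gap2}
For every FSA and agents of period $2$, the partition $\Pi_{n+2}$ refines $\Pi_n$ for all $n\ge2$, and so $m(n+2)\ge m(n)$. Either $m$ is bounded, or $m(n)\ge\lfloor n/2\rfloor$ for all $n$.
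\end{theorem}

\begin{proof}
For a set $S$ of observations of one agent, let $S^\perp$ be the set of observations of the other agent that are compatible with no member of $S$. The operation reverses inclusions, and $S\subset S^{\perp\perp}$. Therefore $S^{\perp\perp\perp}=S^\perp$.

By Lemma~\ref{lem:step}(i), $\Pi_{n+1}$ is the partition generated by the sets $S^\perp$ with $S\in\Pi_n$. Also, if $S$ is a union of cells of $\Pi_n$, then $S^\perp$ is an intersection of such sets, and so is a union of cells of $\Pi_{n+1}$. Apply this three times to a cell $S\in\Pi_n$. It follows that $S^\perp=S^{\perp\perp\perp}$ is a union of cells of $\Pi_{n+3}$. Thus $\Pi_{n+3}$ refines $\Pi_{n+1}$ for all $n\ge1$.

If $m$ is unbounded, each of these refinements is strict by Lemma~\ref{lem:step}(ii). Then $m(n)\ge|\Pi_n|\ge\lfloor n/2\rfloor$.
\end{proof}

\begin{example}\label{ex:mail}
The slope $1/2$ is attained by a version of the electronic mail game \cite{Ru}. Let $G$ have initial state $0$ and transitions $0\xrightarrow{a}1\xrightarrow{b}0$. Let $\Usr=A_1$ observe $a$ and $\Intr=A_2$ observe $b$. Write $v_{2i}=a^i$ for the observations of $\Usr$ and $v_{2i+1}=b^i$ for those of $\Intr$. Then $v_k$ is compatible exactly with $v_{k-1}$ (if $k\ge1$) and $v_{k+1}$. Moreover, $\Mt_1(v_0)=\{0\}$ and $\Mt_1(v_{2i})=\{0,1\}$ for $i\ge1$. By induction, $\Pi_n$ consists of the singletons $\{v_k\}$ with $k\le n-1$ and $k\equiv n-1\pmod2$, and one cell containing all longer observations. Hence $m(n)=\lceil n/2\rceil+1$.
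\end{example}

There are only countably many automata, so a converse needs a hypothesis of an effective kind.

\begin{definition}
A function $f:\Z_+\to\Z_+$ is \emph{feasible} if one Turing machine, running in polynomial time and linear space, decides whether $f(n)\le t$ for $n$ and $t$ given in binary.
\end{definition}

\begin{theorem}\label{thm:real}
Let $f$ be feasible. Suppose that, for a constant $C$ and all large $n$,
\begin{equation}\label{eq:hyp}
f(n)+2\le f(n+1)\le2^{Cf(n)}.
\end{equation}
Then there are a deterministic FSA, two alternating agents whose labeling functions are projections, and a constant $D$ such that, for all large $n$,
\begin{enumerate}[(i)]
\item $f(n)-(\log f(n))^D\le m(n)\le f(n)$;
\item $m(n)=f(n)$ whenever $f(n)-f(n-1)\ge(\log f(n))^D$.
\end{enumerate}
\end{theorem}

The proof takes the next two subsections. We first draw the main consequence.

\begin{theorem}\label{thm:char}
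Let $f$ be feasible and nondecreasing. There are an FSA and agents of period $2$ with $m(n)=\Theta(f(n))$ if and only if either $f$ is bounded, or
\[
f(n)=\Omega(n)\quad\text{and}\quad f(n+1)\le2^{O(f(n))}.
\]
\end{theorem}

\begin{proof}
``only if'': This follows from Theorem~\ref{thm:gap2} and Lemma~\ref{lem:step}(iii).

``if'': For bounded $f$, take an FSA with one state and no transitions. Otherwise, $f(n)+2n$ is feasible, satisfies \eqref{eq:hyp} for some $C$, and is $\Theta(f(n))$. Apply Theorem~\ref{thm:real} to it.
\end{proof}

\subsection{Checkable words}

In Example~\ref{ex:mail}, compatibility forms a path, and each order uncovers one more vertex of it. We now arrange for \emph{incompatibility} to form a path, whose vertices are longer and longer prefixes of one infinite word. All other words will share a single estimate.

Let some letters of $\Gamma$ be called \emph{marked}. A \emph{segment} is a nonempty word whose last letter is its only marked letter. For an infinite word $W$ with infinitely many marked letters, let $w_k$ be the prefix that ends at the $k$-th marked letter, and let $w_0=\ep$.

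\begin{definition}\label{def:check}
The word $W$ is \emph{checkable} if there is a rational relation $\Err\subset\Gamma^*\times\Gamma^*$ such that
\begin{enumerate}[(C1)]
\item $(u,v)\notin\Err$ whenever $u$ and $v$ are both prefixes of $W$;
\item $(w_k,w_kz)\in\Err$ for every $k\ge0$ and every segment $z$ with $w_kz\ne w_{k+1}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:path}
If $W$ is checkable, then there are a deterministic FSA and two alternating agents, whose labeling functions are projections, such that
\[
m(n)=|w_{n+1}|+\lceil n/2\rceil+4\qquad\text{for all }n\ge2.
\]
\end{lemma}

\begin{proof}
Let $\Ext$ be the set of pairs $(u,uz)$ in which $u$ is empty or ends with a marked letter, and $z$ is a segment. This relation is synchronous. Hence
\[
K=\Err\ \cup\ \Err^{-1}\ \cup\ \bigl((\Gamma^*\times\Gamma^*)\setminus(\Ext\cup\Ext^{-1})\bigr)
\]
is rational and symmetric. It has two properties.
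\begin{enumerate}[(a)]
\item Every word $v$ is related to every word with at least two more marked letters than $v$. So $K(S)=\Gamma^*$ for every cofinite set $S$.
\item The words not related to $w_k$ are exactly $w_{k+1}$ and, if $k\ge1$, $w_{k-1}$.
\end{enumerate}
Property (a) is immediate. For (b), a word not related to $w_k$ is either $w_{k-1}$ or $w_kz$ for a segment $z$, and in the second case it is $w_{k+1}$ by (C2). Conversely, $w_{k\pm1}$ is not related to $w_k$, by (C1).

Apply Lemma~\ref{lem:plant} with $p=2$, so that $T_n=K$ for all $n$. Let $\Pt_1$ consist of $\{w_0\}$, $\{w_2\}$, and the set of all other words. We claim that $\Pt_n$ consists of the singletons
\[
\{w_k\},\qquad 0\le k\le n+1,\quad k\equiv n+1\pmod2,
\]
and one cofinite cell.

Assume this for $n$. Say that $v$ \emph{misses} a cell $S$ if $v\notin K(S)$. By (a), no word misses the cofinite cell. By (b), the words that miss a singleton are the $w_j$ with $j\le n+2$ and $j\equiv n\pmod2$. Such a word misses exactly the cells $\{w_k\}$ with $k\in\{j-1,j+1\}$ and $0\le k\le n+1$. These sets of indices are pairwise distinct, because $n\ge1$. This proves the claim for $n+1$.

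The claim gives $|\Pt_n|=\lceil n/2\rceil+2$. The words that are not prefixes of $w_{n+1}$ are all equivalent, since all their extensions lie in the cofinite cell. Each prefix of $w_{n+1}$ is separated from every other word by the suffix that completes it to $w_{n+1}$. So $\nu(\Pt_n)=|w_{n+1}|+2$.
\end{proof}

\subsection{A checkable word with prescribed marks}

It remains to put the $(n+1)$-st mark at, or slightly before, position
\[
h(n)=f(n)-\lceil n/2\rceil-4.
\]
The word $W$ will record a computation that decides where its own later marks go. Its rows have logarithmic length, so a prefix of $W$ contains rulers long enough to check an exponentially longer prefix.

\begin{lemma}\label{lem:word}
Let $f$ be as in Theorem~\ref{thm:real}. There are a checkable word $W$ and an integer $d$ such that, with $\lambda(n)=(2\log f(n))^{d+1}$ and for all large $n$,
\begin{equation}\label{eq:marks}
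h(n)-\lambda(n)\le|w_{n+1}|\le h(n).
\end{equation}
Moreover, for large $n$, $|w_{n+1}|=h(n)$ whenever $h(n)-h(n-1)\ge\lambda(n)$.
\end{lemma}

\begin{proof}
Let \eqref{eq:hyp} hold for $n\ge n_0$. Then $h$ is strictly increasing from $n_0$ on. Also $f(n)\ge2n-O(1)$, so
\begin{equation}\label{eq:h}
h(n)\ge\tfrac32n-O(1)\quad\text{and}\quad h(n)\ge\tfrac34f(n)-O(1).
\end{equation}
Fix an integer $c\ge1$ with $2^c\ge8C$. We choose $d$ in Step~3, and then take an integer $j_0\ge c$ large enough for Steps 1--3.

\medskip\noindent
\emph{Step 1: epochs, rows, and blocks.}
For $j\ge1$, put
\[
r_j=2^j,\qquad b_j=r_j2^{r_j/2-1},\qquad\text{so that}\quad b_{j+1}=r_j2^{r_j}.
\]
For $j\ge j_0$, \emph{epoch $j$} is the interval of positions $(b_j,b_{j+1}]$. Since $b_j\ge2^{r_j/2}$,
\begin{equation}\label{eq:r}
r_j<2\log t\qquad\text{for every position $t$ of epoch $j$.}
\end{equation}
Epoch $j$ is divided into the \emph{rows} $(ir_j,(i+1)r_j]$, where the \emph{index} $i$ satisfies $2^{r_j/2-1}\le i<2^{r_j}$. Position $ir_j+\kappa$, $1\le\kappa\le r_j$, is in \emph{column} $\kappa$. The rows of the epoch are grouped into \emph{blocks} of $r_j^d$ consecutive rows. This is possible because $r_j^d$ divides $2^{r_j/2-1}$ for large $j$. A block has $r_j^{d+1}$ positions.

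\medskip\noindent
\emph{Step 2: the marks.}
Let $N(t)$ be the number of $n$ with $h(n)\le t$. For large $j_0$ and all $t\ge b_{j_0}$, these $n$ form an initial interval of $\Z_+$ containing $n_0$, and $N(t)<t$ by \eqref{eq:h}. Among the positions up to $b_{j_0}$, mark the first $N(b_{j_0})+1$. If a block contains exactly $k>0$ values of $h$, the least being $a$, mark its positions $a,a+1,\dots,a+k-1$. Mark nothing else.

There are $N(t)+1$ marks up to each block boundary $t$. So for $n>N(b_{j_0})$, the $(n+1)$-st mark lies in the same block as $h(n)$ and is not to the right of $h(n)$. It is at $h(n)$ if $h(n-1)$ is outside that block. By \eqref{eq:r}, the block has fewer than $\lambda(n)$ positions. This proves \eqref{eq:marks} and the last assertion of the lemma.

For large $n$, \eqref{eq:marks} and \eqref{eq:h} give $|w_{n+1}|\ge f(n)/2$, while $\log|w_{n+2}|\le\log f(n+1)\le Cf(n)$. Hence there is $k_0$ such that
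\begin{equation}\label{eq:reach}
\log|w_{k+1}|\le2C|w_k|\qquad\text{for all }k\ge k_0.
\end{equation}

\medskip\noindent
\emph{Step 3: computing the marks one block ahead.}
The \emph{plan} of a block consists of the index of its last row and two of its positions $a,a'$. These are chosen so that the marked positions of the block are the $t$ with $a\le t\le a'$. If there are none, let $a$ be the last position of the block and $a'$ the first. If the rows have length $r$, the plan is written on $r$ cells with several tracks. The three row indices are written in binary, and the columns of $a$ and $a'$ are each shown by one distinguished cell.

We describe a deterministic one-tape Turing machine $\TM$ that is confined to $r=r_j$ cells and can recognize the first and the last of them. Its input is the index of the first row of a block of epoch $j$. It halts with the plan of the next block on its tape. If that block is in epoch $j+1$, the plan has length $2r$, and its two halves are left on separate tracks.

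The machine finds the endpoints of the next block $(t,t']$ by shifts and additions. It finds $N(t)$ and $N(t')$ by binary search, using the test
\[
h(n)\le t\iff f(n)\le t+\lceil n/2\rceil+4.
\]
The block contains $N(t')-N(t)$ values of $h$. If there is one, the least is $h(N(t)+1)$, which another binary search finds. All numbers have $O(r)$ bits, and there are $O(r)$ tests. Since $f$ is feasible, the computation uses space $O(r)$, which fits on $r$ cells after enlarging the tape alphabet. It takes $O(r^{d_0})$ steps. The exponent $d_0$ does not depend on $d$, because $d$ enters only through shifts by at most $(d+1)(j+1)$ places. Fix $d=d_0+1$. For large $j_0$, the machine halts in fewer than $r^d$ steps.

\medskip\noindent
\emph{Step 4: the letters of $W$.}
Each letter has a bit that tells whether it is marked, and three \emph{flags}:
\begin{itemize}
\item the \emph{ruler flag} is set at positions $1,2,4,8,\dots$;
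\item the \emph{epoch flag} is set at positions $b_1,b_2,b_3,\dots$;
\item the \emph{row flag} is set at $b_{j_0}$ and at the last position of each row.
\end{itemize}
The letters up to position $b_{j_0}$ carry nothing else. Each row also carries its index in binary, the plan of its block, and a configuration of $\TM$. In the first row of a block, this is the initial configuration on the index of that row. Each later row of the block has the next configuration, and a halted configuration is repeated. This defines $W$ over a finite alphabet $\Gamma$.

The word $U$ on a row of length $r$ and index $i$ determines the word on the next row, as follows.
\begin{itemize}
\item If $i$ is not the last index named in the plan, increment $i$, copy the plan, and advance $\TM$ by one step.
\item If it is, but $U$ has no epoch flag, increment $i$, take the new plan from the tape of $\TM$, and restart $\TM$.
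\item If $U$ has the epoch flag, the next row has length $2r$ and index $2^{r-1}$. Take the two halves of the new plan from the tape of $\TM$, and restart $\TM$.
\end{itemize}
In each case the marks of the new row are obtained by comparing its index and columns with its plan. Its flags are all on its last letter. The ruler flag is set if the new index plus one is a power of two, and the epoch flag is set if all digits of the new index are $1$.

Incrementing, comparing, copying, and performing a step of $\TM$ are synchronous operations. This remains true when a word of length $2r$ is folded into two tracks of length $r$. So there are length-preserving partial maps $\Phi$ and $\Psi$ with synchronous graphs such that the next row is $\Phi(U)$ in the first two cases and $\Phi(U)\Psi(U)$ in the third. Thus, if position $x$ is in column $\kappa$ of a row $U$ of epoch $j$, then
\begin{equation}\label{eq:rule}
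\begin{aligned}
W[x+r_j]&=\Phi(U)[\kappa],\\
W[x+2r_j]&=\Psi(U)[\kappa]\quad\text{if $U$ has the epoch flag.}
\end{aligned}
\end{equation}
Every position after the first row occurs on the left of \eqref{eq:rule}, with $U$ the preceding row. Since the graphs are synchronous, a finite automaton that reads $U$ with column $\kappa$ distinguished can determine $\Phi(U)[\kappa]$ and $\Psi(U)[\kappa]$.

\medskip\noindent
\emph{Step 5: the relation $\Err$.}
Let $t_0=\max\{|w_{k_0}|,\,b_{j_0}+r_{j_0}\}$. A pair $(u,v)$ is in $\Err$ if $v$ differs from $W$ at one of the first $t_0$ positions, or if some position $x$ of $v$ satisfies the following three conditions.
\begin{enumerate}[(E1)]
\item Position $x$ is the $\kappa$-th position of a factor $U$ of $v$ that starts just after a row flag and ends with the next row flag.
\item The number $j$ of epoch flags of $v$ strictly before $x$ is at least $c$, and $u$ has at least $j-c+2$ ruler flags. Let $\rho$ be the distance between the $(j-c+1)$-st and the $(j-c+2)$-nd of them.
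\item The letters $v[x+2^c\rho]$ and $\Phi(U)[\kappa]$ are defined and different; or $U$ ends with an epoch flag, and $v[x+2^{c+1}\rho]$ and $\Psi(U)[\kappa]$ are defined and different.
\end{enumerate}

This relation is rational. The first alternative is a regular condition on $v$. For the second, a two-tape automaton reads $v$ up to a guessed position $x$. For each epoch flag before $x$, except the first $c-1$, it reads $u$ through the next ruler flag. Then it reads $u$ through one more ruler flag, which takes $\rho$ letters. For each of these letters it reads $2^c$ letters of $v$, or $2^{c+1}$ letters if it has guessed the second case of (E3). It has now reached the position $y$ named in (E3). All remaining requirements form a regular condition on $v$ with $x$ and $y$ distinguished, and the automaton checks this condition in parallel.

\medskip\noindent
\emph{Step 6: verification.}
Suppose that $u$ and $v$ are prefixes of $W$. Then any $U$ in (E1) is a row, $j$ is its epoch, and $\rho=2^{j-c}$. So $2^c\rho=r_j$, and \eqref{eq:rule} excludes (E3). This proves (C1).

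Now let $u=w_k$ and $v=w_kz\ne w_{k+1}$, where $z$ is a segment. Both $v$ and $w_{k+1}$ end at their $(k+1)$-st mark, so neither is a prefix of the other. Let $y\le|w_{k+1}|$ be the first position at which they differ. If $y\le t_0$, then $(u,v)\in\Err$.

Otherwise $k\ge k_0$, and $y$ lies after the first row. Write $y=x+r_j$ or $y=x+2r_j$ as in \eqref{eq:rule}, with $x$ in the preceding row $U$. The word $v$ agrees with $W$ through the end of $U$, so (E1) holds and $v$ has exactly $j\ge j_0\ge c$ epoch flags before $x$. By \eqref{eq:r} and \eqref{eq:reach},
\[
2^{j-c+1}=2^{1-c}r_j<2^{2-c}\log|w_{k+1}|\le2^{3-c}C|w_k|\le|w_k|.
\]
Hence $u$ contains the ruler flags at $2^{j-c}$ and $2^{j-c+1}$, and (E2) holds with $2^c\rho=r_j$. Finally, (E3) holds because $v[y]\ne W[y]$. This proves (C2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Apply Lemma~\ref{lem:path} to the word of Lemma~\ref{lem:word}. Then $f(n)-m(n)=h(n)-|w_{n+1}|$ for $n\ge2$. Take $D=d+2$, so that $(\log f(n))^D\ge\lambda(n)+1$ for large $n$. Item (i) follows from \eqref{eq:marks}. Item (ii) follows from the last assertion of Lemma~\ref{lem:word}, since $h(n)-h(n-1)\ge f(n)-f(n-1)-1$.
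\end{proof}

\begin{remark}\label{rem:eff}
The construction is effective. Suppose we are given $n_0$, $C$, and a decision procedure for $f(n)\le t$ with explicit time and space bounds. Then $c$, $d$, $j_0$, and $k_0$ can be read off from the inequalities above, the first $t_0$ letters of $W$ can be computed, and the FSA can be written down.
\end{remark}

\subsection{Case study 1: Exact sizes}

\begin{corollary}\label{cor:exact}
Let $f(n)$ be one of
\[
\lfloor n^a\rfloor\ \ (a>1\text{ rational}),\qquad n2^{\lfloor\sqrt n\rfloor},\qquad2^n,\qquad n!,\qquad\tow(n+k)\ \ (k\ge0\text{ an integer}).
\]
Then some deterministic FSA with two alternating agents has $m(n)=f(n)$ for all large $n$.
\end{corollary}

\begin{proof}
For $a=k/l$, the test $\lfloor n^a\rfloor\le t$ is $n^k<(t+1)^l$. The other functions are evaluated directly, stopping as soon as an intermediate value would exceed $t$. So all are feasible. All satisfy \eqref{eq:hyp}, and $f(n)-f(n-1)$ eventually exceeds every fixed power of $\log f(n)$.
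\end{proof}

In particular, one fixed automaton can force an exponential at every large order, whatever construction of the observer is used. This is not caused by having to output the whole estimate. Consider the order-$n$ predicate that forbids only the value $\Mt_n(w_{n+1}\$)$. It is violated by just one observation, $w_{n+1}\$$, so any automaton that recognizes its violations needs more than $|w_{n+1}|$ states.

\begin{remark}
Take the example with $m(n)=\tow(n)$ for large $n$, and insert between every two consecutive agents an agent who observes all events. This agent knows the estimate of its predecessor exactly, so the new partition of order $2n-1$ is the old $\Pi_n$. Now the observable event sets of consecutive agents are always comparable by inclusion, and the growth is still non-elementary. Thus, contrary to the argument given for the containment case in \cite{ZHGS}, containment does not bound the size of each observer by a fixed polynomial in the size of the preceding one.
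\end{remark}

\subsection{Case study 2: The cost of not minimizing}

For other automata, the observer of \cite{ZHGS} can be improved by a full tower.

\begin{theorem}
There are a deterministic FSA and two alternating agents such that $m(n)=1$ for all $n\ge2$, while $g(n)\ge\tow(n)$ for all large $n$.
\end{theorem}

\begin{proof}
Take the FSA $G$ built above for $f(n)=\tow(n+1)$, and obtain $G'$ by deleting the event $\$$. In $G'$ we have $O_n=\Gamma^*$ and any two observations are compatible. So $m(n)=1$ for $n\ge2$.

We claim that the state $\Xt_n(u)$, computed in $G'$, determines the cell of $\Pt_n$ that contains $u$. For $n=1$, the set $\Xt_1(u)$ contains a state at which $G$ enables $\$$, and the target $q_S$ of that transition names the cell. For the induction step, consider the pairs $(q,\Xt_n(u))\in\Xt_{n+1}(v)$ such that $G$ enables $\$$ at $q$. The cells determined by their second components are exactly the $S\in\Pt_n$ with $v\in K(S)$. These determine the cell of $v$ in $\Pt_{n+1}$.

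Since $\Xt_n$ is the state of a deterministic automaton, the claim gives $g(n)\ge\nu(\Pt_n)$. For large $n$ this number is $\tow(n+1)-\lceil n/2\rceil-2\ge\tow(n)$.
\end{proof}

\subsection{Case study 3: Predicting the growth}

\begin{theorem}
Suppose that a deterministic FSA with two alternating agents is promised to satisfy one of the following: $m(n)\le2n$ for all large $n$; or, for some $k$, $m(n)\ge\tow(n-k)$ for all large $n$. No algorithm decides which of the two holds.
\end{theorem}

\begin{proof}
Given a Turing machine, define $f(1)=2$. Put $f(n+1)=2^{f(n)}$ if the machine halts on the empty input within $\log n$ steps, and $f(n+1)=f(n)+2$ otherwise. Then \eqref{eq:hyp} holds with $C=n_0=1$.

To decide $f(n)\le t$, simulate $\lfloor\log n\rfloor$ steps of the machine. If it has not halted, then $f(n)=2n$. If it halts after $\tau$ steps, start from $f(2^\tau)=2^{\tau+1}$ and exponentiate $n-2^\tau$ times, stopping early if the value would exceed $t$. So $f$ is feasible, with bounds computable from the machine.

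By Remark~\ref{rem:eff}, we can compute an FSA as in Theorem~\ref{thm:real}. If the machine never halts, then $m(n)\le f(n)=2n$ for large $n$. Otherwise $m(n)=f(n)\ge\tow(n-2^\tau)$ for large $n$. An algorithm would thus solve the halting problem.
\end{proof}

\section{Period-\texorpdfstring{$p$}{p} growth problems}\label{sec:p}

\subsection{The general framework}

The proof of Theorem~\ref{thm:gap2} uses that each compatibility relation is followed by its converse. With a longer period, this need not happen, and a later estimate may forget distinctions made by an earlier one. A weaker gap remains.

\begin{theorem}\label{thm:gapp}
Consider an FSA and agents of period $p$, each with at most $k$ labels. Either $m$ is bounded, or for every large $N$, all but at most $p\sqrt N$ of the orders $n\le N$ satisfy
\[
m(n)>\frac1{2k+2}\cdot\frac{\log N}{\log\log N}.
\]
\end{theorem}

\begin{proof}
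Let $m$ be unbounded. By Lemma~\ref{lem:step}(ii), the pairs $(n\bmod p,\Pi_n)$ are pairwise distinct. If $m(n)\le\mu$, then $\Pi_n$ is described by a partial transition table on $\mu$ states, with initial state $1$, and a partition of these states. For each residue of $n$ there are at most $(\mu+1)^{k\mu}\mu^\mu$ such descriptions. So at most $p(\mu+1)^{(k+1)\mu}$ orders have $m(n)\le\mu$.

Let $\mu$ be the integer part of the bound in the statement. For large $N$ we have $\mu+1\le\log N$, and therefore $(\mu+1)^{(k+1)\mu}\le\sqrt N$.
\end{proof}

\subsection{A special case attaining the bound}

A binary counter stored in one word would only give growth $\log n$. To save the factor $\log\log n$, an observer with $O(\mu)$ states has to hold $\mu\log\mu$ bits. We store $\mu$ digits in base $\mu$ as $\mu$ separate words, whose prefixes and suffixes are shared in the automaton.

\begin{theorem}\label{thm:slow}
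For every $p\ge3$ there are a deterministic FSA and agents of period $p$, whose labeling functions are projections, such that $m$ is unbounded and $m(n)=O(\log n/\log\log n)$.
\end{theorem}

\begin{proof}
\emph{Step 1: a counter.}
Let $\Delta=\{0,1,\#\}$. An \emph{entry} of width $k\ge1$ is a word $y=u\#v$ with $u,v\in\{0,1\}^k$. We call $u$ its \emph{address} and $v$ its \emph{value}, and read both as binary numbers. Define a set $\new(y)$ of entries and an address $\nxt(y)$ by
\[
\begin{array}{l|l|l}
\text{case}&\new(y)&\nxt(y)\\\hline
v\ne1^k&\{u\#(v+1)\}&0^k\\
v=1^k,\ u\ne1^k&\{u\#0^k\}&u+1\\
v=u=1^k&\{u'\#0^{k+1}\mid u'\in\{0,1\}^{k+1}\}&0^{k+1}
\end{array}
\]
A \emph{configuration} $(X,y)$ consists of a current entry $y$ and a set $X$ of other entries. To obtain its successor $(X',y')$, form $Z=X\cup\new(y)$, let $y'$ be the entry of $Z$ with address $\nxt(y)$, and let $X'=Z\setminus\{y'\}$. Start from $(X_0,y_0)=(\{1\#0\},0\#0)$. Denote the successive configurations by $(X_t,y_t)$ and the intermediate sets by $Z_t$.

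By induction, if $y_t$ has width $k$, then $X_t\cup\{y_t\}$ has exactly one entry for each address of length $k$, at most one for each shorter address, and none for longer addresses. So $y_{t+1}$ is well defined. The entries of width $k$ are the digits of a counter with $\mu=2^k$ digits in base $\mu$. The counter starts at zero. Each increment starts at address $0^k$ and passes the carry along. After $\mu^\mu$ increments the counter overflows, and width $k+1$ begins. Hence the widths tend to infinity, and
\begin{equation}\label{eq:time}
t\ge(2^{k-1})^{2^{k-1}}\qquad\text{if $y_t$ has width }k\ge2.
\end{equation}

\medskip\noindent
\emph{Step 2: one move of the counter in two orders.}
Let $\Gamma=\Delta\cup\{\mathtt a,\mathtt b,\mathtt c,\mathtt d\}$, and define
\[
L_{2t+1}=\{\mathtt ay_t\}\cup\mathtt bX_t,\qquad
L_{2t+2}=\{\mathtt cy_t\}\cup\mathtt d(\Delta^*\setminus Z_t).
\]
We give a rational relation $T$ with
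\begin{equation}\label{eq:nor}
L_{n+1}=\Gamma^*\setminus T(L_n)\qquad\text{for all }n\ge1.
\end{equation}
Extend $\new$ and $\nxt$ to all words $y=u\#v$ with $u,v\in\{0,1\}^+$, by using $|u|$ in place of $k$ in addresses and $|v|$ in place of $k$ in values. Put $H(y)=\nxt(y)\#\Delta^*$. For such words $y$, and for $z\in\Delta^*$ and $x\in\Gamma^*$, the relation $T$ contains the following pairs:
\begin{enumerate}[(1)]
\item $(x,\ep)$ and $(\ep,x)$;
\item $(\mathtt ay,x)$ if $x\notin\{\mathtt cy\}\cup\mathtt d\Delta^*$, and $(\mathtt ay,\mathtt dz)$ if $z\in\new(y)$;
\item $(\mathtt bz,\mathtt dz)$;
\item $(\mathtt cy,x)$ if $x\notin\mathtt aH(y)\cup\mathtt b(\Delta^*\setminus H(y))$;
\item $(\mathtt dz,\mathtt az)$ and $(\mathtt dz,\mathtt bz)$.
\end{enumerate}
The relations ``$z\in\new(y)$'' and ``$z\in H(y)$'' are synchronous, since they involve only copying, resetting, incrementing, and shifts by at most two places. So $T$ is synchronous.

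No $L_n$ contains $\ep$, so (1) contributes only $\ep$ to $T(L_n)$. By (2) and (3), the words outside $T(L_{2t+1})$ are $\mathtt cy_t$ and the $\mathtt dz$ with $z\notin X_t\cup\new(y_t)=Z_t$. By (4) and (5), the words outside $T(L_{2t+2})$ form the set
\[
\mathtt a\bigl(Z_t\cap H(y_t)\bigr)\cup\mathtt b\bigl(Z_t\setminus H(y_t)\bigr)=\{\mathtt ay_{t+1}\}\cup\mathtt bX_{t+1}.
\]
This proves \eqref{eq:nor}.

\medskip\noindent
\emph{Step 3: the automaton.}
Let $K$ be the set of tuples $(x_1,\dots,x_p)$ such that, for some $i$ modulo $p$, $(x_i,x_{i+1})\in T$ and all other coordinates are $\ep$. This relation is rational, and it projects onto $\Gamma^*$ in each coordinate by (1). Its projection on two consecutive coordinates is exactly $T$. Indeed, since $p\ge3$, a tuple coming from a different index $i$ has $\ep$ in one of these two coordinates, and such pairs are in $T$ by (1).

Apply Lemma~\ref{lem:plant} with $\Pt_1=\{L_1,\Gamma^*\setminus L_1\}$. The set $\Gamma^*\setminus L_n$ contains $\ep$, so its image under $T$ is $\Gamma^*$. By \eqref{eq:nor} and induction, $\Pt_n=\{L_n,\Gamma^*\setminus L_n\}$. Hence, for $n\ge2$, $m(n)-2$ is the number of left quotients $\{z\mid xz\in L_n\}$, $x\in\Gamma^*$.

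\medskip\noindent
\emph{Step 4: the size.}
Let $n\in\{2t+1,2t+2\}$, and let $y_t$ have width $k$. Each of $X_t$ and $Z_t$ has at most one entry per address, and all its entries have width at most $k+1$. Consider the left quotients of such a set. A quotient by a word without $\#$ is empty unless that word is a binary word of length at most $k+1$. A quotient by a word containing $\#$ is empty or consists of one binary word of length at most $k+1$. So there are at most $2^{k+3}$ quotients.

Complementing within $\Delta^*$ adds at most the empty quotient, and the word $y_t$ contributes $O(k)$ quotients. Therefore $m(n)=O(2^k)$. By \eqref{eq:time}, $2^k=O(\log n/\log\log n)$.

Finally, $L_n$ contains exactly one word starting with $\mathtt a$ or $\mathtt c$, and its length is $2k+2$. The quotients by its nonempty prefixes are distinct. So $m(n)>k$, and $m$ is unbounded.
\end{proof}

\begin{remark}
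By Theorem~\ref{thm:gapp}, this automaton has $m(n)=\Theta(\log n/\log\log n)$ outside a set of orders of density zero. By Theorem~\ref{thm:gap2}, no automaton with two alternating agents behaves in this way.
\end{remark}

\section{Conclusion}

For a fixed automaton and a periodic sequence of agents, we have studied the smallest size to which the order-$n$ observer can be reduced. With two alternating agents, the feasible nondecreasing orders of growth are exactly the bounded ones and those that are at least linear and increase by at most one exponential per order. Many of them are attained state for state at all large orders. For each period of at least three, the slowest unbounded growth is $\log n/\log\log n$, up to constant factors and a set of orders of density zero.

Two questions remain open. For periods of at least three, we have not classified the rates between $\log n/\log\log n$ and $n$. Also, our realization theorem concerns the minimal observer. For the size $g(n)$ of the unminimized observer it gives only lower bounds, and we do not know which functions $g$ occur.

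\end{document}
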